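\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tU}{\widetilde U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Rea}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Where the Central Limit Theorem for Periodograms\\ Can Fail When $\rho'(N)<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns normalized Fourier sums over cubes of centered, strictly stationary fields on $\Z^d$ with finite variance and $\rho'(N)<1$ for some $N$. The dyadic scale--frequency cells on which these sums come a fixed distance from every normal law satisfy a Carleson packing condition. Conversely, every Carleson family consists of such cells for some uncorrelated field with $\rho^*(1)$ arbitrarily small. This yields a necessary and sufficient condition on moving frequencies for asymptotic normality to hold around almost every frequency, for all fields in the class. When the condition is violated, there is a field for which normality fails around every frequency.
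\end{abstract}

\section{Introduction}
This section gives the background, the definitions, the main theorems and the results quoted from elsewhere.

\subsection{Historical Introduction}
A stationary field with finite variance obeys the Central Limit Theorem (CLT) as soon as its interlaced maximal correlations tend to zero, however slowly (Bradley \cite{Br92}). Niichel \cite{Ni} worked under the weaker $\rho'$-mixing condition and allowed the frequencies of the Fourier sums to move. For cubes of side $n$, his theorem takes $m$ frequencies which tend to a point $\lambda\notin\{-\pi,0,\pi\}^d$ and stay $n^{-1/2+\delta}$ apart. The normalized sums are then asymptotically independent and normal, so the periodogram ordinates are asymptotically independent and exponential.

The moment inequalities in that proof need only $\rho'(N)<1$ for one $N$. Peligrad \cite{Pe} and Bradley and Tone \cite{BT} proved CLTs under such a bound, but they also assumed strong mixing. Another line of work assumes no mixing coefficient at all and gives up a null set of frequencies. It includes Peligrad and Wu \cite{PW} for regular sequences, Cohen and Conze \cite{CC} for $K$-systems, Peligrad and Zhang \cite{PZ} for commuting filtrations, and Bj\"orklund \cite{Bj} for random measures of completely positive entropy. Those CLTs hold the frequency fixed. They do not bound the number of scales at which the normal approximation is poor.

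The present paper determines, for cubes, how much of Niichel's theorem survives when the decay of $\rho'$ is dropped and no other mixing condition is added.

\subsection{The Main Concepts}
Let $X=\{X_k:k\in\Z^d\}$ be a centered, complex, strictly stationary (\textbf{CCSS}) field. For finite sets $S,S'\subset\Z^d$, consider the maximal correlation between $\sigma(X_k:k\in S)$ and $\sigma(X_k:k\in S')$. The coefficient $\rho^*(1)$ is its supremum over all disjoint pairs. The coefficient $\rho'(N)$ is its supremum over the pairs for which there is a coordinate $u$ with $|k_u-k_u'|\ge N$ for all $k\in S$, $k'\in S'$. Thus $\rho'(N)\le\rho^*(1)$.

Call $X$ \textbf{admissible} if it is CCSS, $E|X_0|^2<\infty$, and $\rho'(N)<1$ for some $N$. Call it \textbf{white} if $EX_k\overline{X_l}=1_{\{k=l\}}$.

The torus $\T^d=[-\pi,\pi)^d$ carries normalized Lebesgue measure, written $|\cdot|$ or $dx$, and addition on it is modulo $2\pi$. A spectral density $f$ satisfies $EX_k\overline{X_0}=\int e^{ik\cdot x}f(x)\,dx$, so a white field has $f\equiv1$. With $B_n=\{1,\dots,n\}^d$, the normalized sum and the \textbf{periodogram} are
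\[
Y_n^\lambda=n^{-d/2}\sum_{k\in B_n}e^{-ik\cdot\lambda}X_k,\qquad I_n^\lambda=|Y_n^\lambda|^2 .
\]

For a random vector $Y$ in $\C^m=\R^{2m}$, let $\Delta(Y)$ be the quadratic Wasserstein ($W_2$) distance from its law to the set of all centered normal laws, singular ones included. Then
\[
\Delta(cY)=|c|\Delta(Y)\quad(c\in\C),\qquad |\Delta(Y)-\Delta(Y')|\le\|Y-Y'\|_2 .
\]

A \textbf{cell} of level $j\ge0$ is a cube $\pi2^{-j}(g+[0,1)^d)\subset\T^d$ with $g\in\Z^d$. Its measure is $2^{-(j+1)d}$. The $j$th \textbf{octave} is the set of integers $n$ with $2^{j-1}<n\le2^j$. A cell $R$ of level $j$ \textbf{carries} the pair $(n,\lambda)$ if $n$ is in the $j$th octave and $\lambda\in R$. Each pair is carried by exactly one cell. Put
\[
\cR_\eta(X)=\{R:\ R\text{ carries a pair }(n,\lambda)\text{ with }\Delta(Y_n^\lambda)\ge\eta\}.
\]
A family $\cR$ of cells is \textbf{$\Lambda$-Carleson}, where $\Lambda\ge1$, if
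\[
\sum_{R\in\cR,\ R\subset Q}|R|\le\Lambda|Q|\qquad\text{for every cell }Q.
\]
It is \textbf{Carleson} if this holds for some $\Lambda$.

\subsection{Motivation}
For a $\rho'$-mixing field, Niichel's theorem implies that only finitely many cells of $\cR_\eta(X)$ meet a given compact set disjoint from $\{-\pi,0,\pi\}^d$. The first result shows how badly this can fail without decay.

\begin{theorem}\label{T1}
Let $\cR$ be a $\Lambda$-Carleson family and let $0<\eps<1$. There is a white CCSS field with $\rho^*(1)\le\eps$ for which every moment of $I_n^\lambda$ is bounded uniformly in $(n,\lambda)$, and
\begin{equation}\label{excess}
EI_n^\lambda=1,\qquad \Var I_n^\lambda\ge1+c_d\,\eps\Lambda^{-3}
\end{equation}
for every pair carried by a cell of $\cR$. Here $c_d>0$ depends only on $d$. Moreover, there is an $\eta>0$ such that $\Delta(Y_n^\lambda)\ge\eta$ for all these pairs.
\end{theorem}

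The second result shows that no larger family can occur.

\begin{theorem}\label{T2}
If $X$ is admissible and $\eta>0$, then $\cR_\eta(X)$ is a Carleson family.
\end{theorem}

So a family of cells lies in $\cR_\eta(X)$ for some admissible $X$ and some $\eta>0$ if and only if it is Carleson. In particular, the number of octaves in which $\Delta(Y_n^\lambda)$ reaches $\eta$ is an integrable function of $\lambda$.

These theorems settle which moving frequencies may be used. Fix $m$ sequences of offsets $\tau^{(a,n)}\in\T^d$, $1\le a\le m$, tending to $0$, and write $\lambda(a,n)=\lambda+\tau^{(a,n)}$. Let $\cN_j$ be the number of cells of level $j$ which contain some $\tau^{(a,n)}$ with $n$ in the $j$th octave.

\begin{theorem}\label{T3}
\textup{(i)} Suppose $\sup_j\cN_j<\infty$. Then for every admissible field and almost every $\lambda$,
\[
\Delta\big(Y_n^{\lambda(1,n)},\dots,Y_n^{\lambda(m,n)}\big)\to0 .
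\]
Suppose also that the field has a continuous spectral density $f$, and that $n|\tau^{(a,n)}-\tau^{(a',n)}|\to\infty$ for $a\ne a'$. Then for almost every $\lambda$ the $2m$ real and imaginary parts converge in law to independent $N(0,f(\lambda)/2)$ variables, and the $I_n^{\lambda(a,n)}$ converge in law to independent exponential variables of mean $f(\lambda)$.

\textup{(ii)} Suppose $\sup_j\cN_j=\infty$, and let $0<\eps<1$. Then there is a white CCSS field, with all moments finite and $\rho^*(1)\le\eps$, such that for \emph{every} $\lambda$ there is an $a$ for which $\Delta(Y_n^{\lambda(a,n)})\not\to0$ and $I_n^{\lambda(a,n)}$ does not converge in law to an exponential variable.
\end{theorem}

(The covariance matrix displayed in \cite{Ni} has $f(\lambda)$ on the diagonal. The value $f(\lambda)/2$ is the one computed in its proof.)

The criterion is not about the size of the offsets. The choice $\tau^{(a,n)}=(an^{-1/4},0,\dots,0)$ falls under (ii). The choice $\tau^{(a,n)}=(a2^{-j/4},0,\dots,0)$ for $n$ in the $j$th octave falls under (i). Both satisfy Niichel's separation condition. The dichotomy resembles the one for boundary values of harmonic functions, where tangential curves fail \cite{Li} but some tangential sequences succeed \cite{NS}. Rectangles of unbounded eccentricity, which \cite{Ni} allows, are not treated here.

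\subsection{Important Results}
Three published results are used, in addition to the Efron--Stein inequality.

\begin{theorem}[Rosenthal inequality; {\cite[Theorem 29.30]{Br07}}]\label{Ros}
Let $\beta\ge2$. Let $\{\xi_k:k\in\Z^d\}$ be a centered complex field, not necessarily stationary, with finite moments of order $\beta$ and $\rho'(N)\le r<1$. Then for every finite set $S$,
\[
E\Big|\sum_S\xi_k\Big|^\beta\le C(d,N,r,\beta)\Big[\sum_SE|\xi_k|^\beta+\Big(\sum_SE|\xi_k|^2\Big)^{\beta/2}\Big].
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 0.0]{LSS}}]\label{LSS}
For each $K$ there is a $p_K<1$ with the following property. Every $K$-dependent $\{0,1\}$-valued sequence whose terms equal $1$ with probability at least $p_K$ stochastically dominates an i.i.d.\ Bernoulli$(1/2)$ sequence.
\end{theorem}

\begin{theorem}[{\cite[Theorem 18.7]{LP}}]\label{PP}
If $\mathcal P$ is a Poisson process with $\sigma$-finite intensity $\nu$, and $F(\mathcal P)$ is real and square integrable, then
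\[
\Var F(\mathcal P)\le E\int\big(F(\mathcal P\cup\{z\})-F(\mathcal P)\big)^2\,\nu(dz).
\]
\end{theorem}

\section{Preliminary Groundwork}
Four lemmas are needed. In the first three, $X$ is admissible and $r=\rho'(N)<1$. For finitely supported $q:\Z^d\to\C$, write
\[
X(q)=\sum_kX_k\overline{q_k},\qquad \hat q(x)=\sum_kq_ke^{-ik\cdot x}.
\]
The norm and inner product of $\ell^2(\Z^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Note that $Y_n^\lambda=X(q^{n,\lambda})$ for the unit vector $q^{n,\lambda}_k=n^{-d/2}e^{ik\cdot\lambda}1_{B_n}(k)$.

\subsection{Moments of Weighted Sums}
\begin{lemma}\label{UI}
One has $\|X(q)\|_2\le C\|q\|$, and the family $\{|X(q)|^2:\|q\|\le1\}$ is uniformly integrable.
\end{lemma}
\begin{proof}
The bound is Theorem \ref{Ros} with $\beta=2$. Now split $X_k$ into its centered truncation at height $M$ and the remainder, and let $\|q\|\le1$. By Theorem \ref{Ros}, the first part of $X(q)$ has fourth moment at most $CM^4$. The second part tends to $0$ in $L^2$ as $M\to\infty$, uniformly in $q$.
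\end{proof}
Consequently, the laws of vectors $(X(q_1),\dots,X(q_m))$ with $\|q_a\|\le1$ form a relatively compact set for $W_2$.

\subsection{Detecting a Non-Normal Law}
The next lemma is a compactness form of Stein's characterization of the normal law.
\begin{lemma}\label{Stein}
For each $\eta>0$ there are $T,\gamma>0$ with the following property. If $\|q\|\le1$ and $\Delta(X(q))\ge\eta$, then there are $u\in\C$ and $\psi\in\R$ such that $|u|\le T$ and the variable $U=\Rea(uX(q))$ satisfies
\begin{equation}\label{disc}
E[U\cos(U+\psi)]+EU^2\cdot E\sin(U+\psi)\ge\gamma .
\end{equation}
\end{lemma}
\begin{proof}
The left side is the real part of $e^{i\psi}(E[Ue^{iU}]-iEU^2\cdot Ee^{iU})$. If the lemma failed, a $W_2$ limit of counterexamples would give a centered $Y$ with $\Delta(Y)\ge\eta$ such that $E[Ue^{iU}]=iEU^2\cdot Ee^{iU}$ for every $U=\Rea(uY)$. Replace $u$ by $tu$. The characteristic function $\chi$ of $U$ then satisfies $\chi'(t)=-t\,EU^2\,\chi(t)$. So every such $U$ is normal, and $\Delta(Y)=0$, a contradiction.
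\end{proof}

\subsection{An Inequality for the Thinned Field}
Splitting the index set at random is a standard device for interlaced coefficients \cite{Br92,BS}. Here it is used to obtain a Poincar\'e inequality.

Let $(\delta_s)_{s\in\Z}$ be i.i.d.\ Bernoulli$(p)$. The indicators of the events $\{\delta_{s'}=0\text{ whenever }|s'-s|<N\}$ form a $(2N-2)$-dependent sequence of density $(1-p)^{2N-1}$. By Theorem \ref{LSS}, one can fix $p=p(N)\in(0,1/2]$ and couple $\delta$ with another i.i.d.\ Bernoulli$(p)$ sequence $\delta'$ so that
\begin{equation}\label{sep}
\delta_s=\delta'_{s'}=1\quad\Longrightarrow\quad|s-s'|\ge N .
\end{equation}
Take $(\delta,\delta')$ independent of $X$. Call $F$ \textbf{visible} if it is a bounded measurable function of finitely many of the variables $\delta_s$ and $\delta_{k_1}X_k$. Let $D_sF$ be $F$ minus its value when $\delta_s$ is replaced by $0$.

\begin{lemma}\label{Poin}
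Every visible $F$ satisfies $E|F-EF|^2\le\dfrac{3}{1-r}\displaystyle\sum_sE|D_sF|^2$.
\end{lemma}
\begin{proof}
One may assume that $F$ is real. Let $F'$ be the same function computed with $\delta'$. Given $(\delta,\delta')$, the correlation of $F$ and $F'$ is at most $r$, by \eqref{sep}. Given $X$, they have the same law. Hence
\[
2(1-r)\,E\Var(F\mid\delta)\le E(F-F')^2\le4\,E\Var(F\mid X).
\]
By independence, $E[F\mid\delta]-EF=E\big[F-E[F\mid X]\,\big|\,\delta\big]$. Therefore $\Var E[F\mid\delta]\le E\Var(F\mid X)$. Adding the two bounds gives
\[
\Var F\le\frac3{1-r}\,E\Var(F\mid X).
\]
Given $X$, the $\delta_s$ are independent, so the Efron--Stein inequality gives $E\Var(F\mid X)\le\sum_sE|D_sF|^2$.
\end{proof}

\subsection{Weights for a Carleson Family}
The following is a weak form of the known fact that Carleson families are sparse \cite{LN}.
\begin{lemma}\label{sparse}
If $\cR$ is $\Lambda$-Carleson, there are functions $\varphi_R\ge0$, $R\in\cR$, such that $\varphi_R$ vanishes off $R$, $\int\varphi_R=|R|/\Lambda$, and $\sum_R\varphi_R\le1$ almost everywhere.
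\end{lemma}
\begin{proof}
If $\cR$ is finite, treat the cells in order of increasing size. When $R$ is reached, the functions already placed inside $R$ have total integral at most $|R|-|R|/\Lambda$. This leaves room for $\varphi_R$. For infinite $\cR$, exhaust by finite subfamilies and take weak $L^2$ limits along a diagonal subsequence.
\end{proof}

\section{The Main Example}
This section proves Theorem \ref{T1}. The field is Gaussian white noise plus a Poisson rain of wave packets, with one shape of packet for each cell.

\subsection{The Construction}
Take the functions of Lemma \ref{sparse}. If $\varphi_*=1-\sum_R\varphi_R$ is not almost everywhere zero, adjoin $*$ as one more index $R$. Put $\alpha_R=\int\varphi_R$, so that $\sum_R\alpha_R=1$. Define unit vectors $z^R\in\ell^2(\Z^d)$ by
\[
z^R_k=\alpha_R^{-1/2}\int\varphi_R(x)^{1/2}e^{ik\cdot x}\,dx .
\]
Let $\mathcal P$ be a Poisson process of triples $(R,t,\omega)$. For each $R$ and each $t\in\Z^d$ its intensity is $\eps\alpha_R$ times the uniform law of $\omega\in[0,2\pi)$. Identify a triple with the packet $z=(e^{i\omega}z^R_{k-t})_k$, and write $\nu$ for the intensity.

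Define $\Theta_k=\sum_{z\in\mathcal P}z_k$. Grouped according to $t$, this is a series of independent symmetric variables of total variance $\eps$. It therefore converges almost surely and in $L^2$. Let $G$ be an i.i.d.\ field, independent of $\mathcal P$, whose real and imaginary parts are independent standard normal variables. Set
\[
X=(2+\eps)^{-1/2}(G+\Theta).
\]
This field is CCSS, and its law is unchanged by multiplication by $e^{i\omega}$.

For finitely supported $q$,
\begin{equation}\label{coef}
\langle z^R_{\cdot-t},q\rangle=\alpha_R^{-1/2}\int\varphi_R(x)^{1/2}\,\overline{\hat q(x)}\,e^{-it\cdot x}\,dx .
\end{equation}
Parseval's identity, the relation $\sum_R\varphi_R=1$ and the uniformity of $\omega$ give
\begin{equation}\label{frame}
\int|\langle z,q\rangle|^2\,d\nu=\eps\|q\|^2,\qquad\int(\Rea\langle z,q\rangle)^2\,d\nu=\frac\eps2\|q\|^2 .
\end{equation}
Hence $X$ is white.

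If $\|q\|=1$, then $|\langle z,q\rangle|\le1$. So the joint cumulants of $\Theta(q)$ and its conjugate, of any order at least two, are bounded by $\eps$. All moments of $X(q)$ are thus bounded uniformly in $q$. Since $EX(q)=EX(q)^2=0$,
\begin{equation}\label{fourth}
\Var|X(q)|^2=1+(2+\eps)^{-2}\int|\langle z,q\rangle|^4\,d\nu .
\end{equation}

\subsection{The Mixing Coefficient}
Gaussian noise is known to turn a Poincar\'e inequality into a contraction in $L^2$; see for example \cite{CCSW}. The proof below does this with Theorem \ref{PP}.

\begin{claim}
$\rho^*(1)\le\eps$.
\end{claim}
\begin{proof}
Let $S$ be finite, and regard $G_S$, $\Theta_S$ and $y=z_S$ as vectors in $\R^{2|S|}$. Let $g$ be bounded, real and measurable, with $Eg(G_S+\Theta_S)=0$. Put $F(x)=Eg(x+G_S)$. With $\mathcal E_y=\exp(y\cdot G_S-|y|^2/2)-1$,
\[
F(x+y)-F(x)=E[g(x+G_S)\,\mathcal E_y],\qquad E[\mathcal E_y\mathcal E_{y'}]=e^{y\cdot y'}-1 .
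\]

Let $c\in L^2(\nu)$ be real and supported on a set of finite measure. By \eqref{frame} and duality, $|\int c\,y\,d\nu|^2\le\frac\eps2\int c^2\,d\nu$. Apply this with $c$ multiplied by each coordinate of $y^{\otimes(\ell-1)}$, and sum over the coordinates. Since $|y|\le1$,
\[
\Big|\int c\,y^{\otimes\ell}\,d\nu\Big|^2\le\frac\eps2\int c^2|y|^{2(\ell-1)}\,d\nu\le\frac\eps2\int c^2\,d\nu\qquad(\ell\ge1).
\]
Therefore
\[
E\Big(\int c\,\mathcal E_y\,d\nu\Big)^2=\sum_{\ell\ge1}\frac1{\ell!}\Big|\int c\,y^{\otimes\ell}\,d\nu\Big|^2\le\frac{(e-1)\eps}2\int c^2\,d\nu\le\eps\int c^2\,d\nu .
\]
By duality again, $\int(F(x+y)-F(x))^2\,d\nu\le\eps\,Eg(x+G_S)^2$ for every $x$. Theorem \ref{PP} now gives
\[
\Var F(\Theta_S)\le\eps\Var g(G_S+\Theta_S).
\]

Let $S'$ be disjoint from $S$, and let $g'$, $F'$ be corresponding functions for $S'$. Since $G_S$, $G_{S'}$ and $\Theta$ are independent, the covariance of $g(G_S+\Theta_S)$ and $g'(G_{S'}+\Theta_{S'})$ equals $\Cov(F(\Theta_S),F'(\Theta_{S'}))$. Their correlation is therefore at most $\eps$. Bounded functions are dense in $L^2$, so the claim follows.
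\end{proof}

\subsection{The Fourth Moment}
Let $R\in\cR$ have level $j$ and carry $(n,\lambda)$, and put $q=q^{n,\lambda}$. For $x\in R$, each $|x_u-\lambda_u|$ is at most $\pi2^{-j}\le\pi/n$. Thus on $R$ the function $\overline{\hat q(x)}$ is $e^{i\ell(x)}$, with $\ell$ real and affine, multiplied by
\[
\prod_{u=1}^d\frac{\sin(n(x_u-\lambda_u)/2)}{\sqrt n\,\sin((x_u-\lambda_u)/2)}\ \ge\ (2/\pi)^dn^{d/2}.
\]
By \eqref{coef}, the numbers $\langle z^R_{\cdot-t},q\rangle$ are the Fourier coefficients of $g=e^{i\ell}g_0$, where $g_0\ge0$ vanishes off $R$. Since $\varphi_R^{1/2}\ge\varphi_R$,
\[
\int g_0\ge(2/\pi)^d(n^d\alpha_R)^{1/2}.
\]
The cube $R+R$ has side at most $2\pi$, so it does not overlap itself on the torus. Hence $|g*g|=g_0*g_0$, and this function is supported on a set of measure $2^d|R|$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\int|\langle z,q\rangle|^4\,d\nu\ \ge\ \eps\alpha_R\int(g_0*g_0)^2\ \ge\ \eps\alpha_R\,\frac{(\int g_0)^4}{2^d|R|}\ \ge\ \frac{(2/\pi)^{4d}}{2^d}\,\frac{\eps\,(n^d|R|)^2}{\Lambda^3}.
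\]
As $n^d|R|\ge4^{-d}$, formula \eqref{fourth} yields \eqref{excess}.

Finally, suppose that $\Delta(Y_n^\lambda)\to0$ along a sequence of pairs carried by cells of $\cR$. A subsequence converges to a normal $Y$ which is rotation invariant and has $E|Y|^2=1$. For such a variable $\Var|Y|^2=1$. All moments are bounded, so this contradicts \eqref{excess}. Theorem \ref{T1} is proved.\qed

\section{The Packing Theorem}
This section proves Theorem \ref{T2}. The field $X$ is admissible, and constants depend only on its law and on $\eta$.

\subsection{Statement of the Main Estimate}
A \textbf{window} of level $j$ is a function $w:\Z^d\to\C$, supported in $B_{2^j}$, with $|w|\le1$. Write
\[
Y(w,\lambda)=2^{-jd/2}\sum_k\overline{w_k}\,e^{-ik\cdot\lambda}X_k .
\]
A \textbf{$b$-cube} is a set $B_b+t$ with $t\in b\Z^d$.

\begin{lemma}\label{Main}
For each $\eta>0$ there are $\theta>0$ and $C<\infty$ with the following property. Let $b=2^g$ with $g\ge0$ an integer, and let $\lambda_0\in\T^d$. Let $\Omega\subset\T^d$ be a Borel set on which $(b-1)|\lambda-\lambda_0|_1\le\theta$. For each $j\ge g$, let $w^j$ be a window of level $j$ which is constant on every $b$-cube. Then
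\[
\sum_{j\ge g}|E_j|\le Cb^{-d},\qquad\text{where }E_j=\{\lambda\in\Omega:\Delta(Y(w^j,\lambda))\ge\eta\}.
\]
\end{lemma}

When $b=1$, the windows are arbitrary and $\Omega$ may be the whole torus.

The proof occupies \S\S\ref{S42}--\ref{S46}. Each non-normal sum is correlated with a function of its thinned version whose derivative has mean zero. Lemma \ref{Poin} shows that the contributions of these functions add across octaves as if they were orthogonal. The field has bounded energy, so it cannot be correlated with too many of them. The use of a spectral gap to bound Stein discrepancies is in the spirit of \cite{CFP}.

\subsection{The Tiles}\label{S42}
An integer $j_0$, depending only on $X$ and $\eta$, will be chosen in \S\ref{S43}. The levels $j<j_0$ contribute at most $j_0$ to the sum, and they occur only if $b<2^{j_0}$. They may therefore be ignored. Fix a large $j_1$ and put $L=2^{j_1}$. From now on $\max(j_0,g)\le j\le j_1$, and $n$ stands for $2^j$.

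By averaging, some coset of $(2\pi/n)\Z^d$ in $\T^d$ contains at least $n^d|E_j|$ points of $E_j$. Let $\Gamma_j$ be the set of points of $E_j$ in that coset, and put
\[
\mu_j=n^{-d}\,\#\Gamma_j\ge|E_j|,\qquad\mu=\sum_j\mu_j .
\]
It suffices to prove $\mu\le Cb^{-d}$ with $C$ independent of $j_1$.

For each $j$, each $n$-cube $B_n+t\subset B_L$ and each $\lambda\in\Gamma_j$, define the \textbf{tile}
\[
q_k=n^{-d/2}\,w^j_{k-t}\,e^{ik\cdot\lambda}.
\]
Tiles are indexed by $(j,t,\lambda)$, so there are $L^d\mu$ of them. Each has $\|q\|\le1$ and, by stationarity, $\Delta(X(q))\ge\eta$. Let $u_q$, $\psi_q$ and $U_q=\Rea(u_qX(q))$ be given by Lemma \ref{Stein}.

\subsection{The Truncated Random Variables}\label{S43}
Fix a tile and drop the subscript $q$. Write $k=(k_1,k')$ and $\lambda=(\lambda_1,\lambda')$, and let $\cJ=t_1+\{1,\dots,n\}$. Then
\[
X(q)=n^{-1/2}\sum_{s\in\cJ}e^{-is\lambda_1}W_s,\qquad
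W_s=n^{-(d-1)/2}\sum_{k:\,k_1=s}\overline{w^j_{k-t}}\,e^{-ik'\cdot\lambda'}X_k .
\]
Observe that $W_s$ does not depend on $\lambda_1$. Let $W_s^M$ be $W_s1_{\{|W_s|\le M\}}$ minus its mean. By Lemma \ref{UI},
\[
\|W_s^M\|_2\le C,\qquad\|W_s-W_s^M\|_2\le\beta(M),
\]
where $\beta(M)\to0$ as $M\to\infty$, uniformly over tiles and $s$. Define
\[
\xi_s=n^{-1/2}\Rea(ue^{-is\lambda_1}W_s^M),\qquad\tU=p^{-1}\sum_{s\in\cJ}\delta_s\xi_s,
\]
\[
h(x)=\cos(x+\psi)-E\cos(\tU+\psi)+x\,E\sin(\tU+\psi),\qquad H=h(\tU).
\]
The variables $H$ and $h'(\tU)$ are visible, and
\begin{equation}\label{hprop}
EH=0,\qquad Eh'(\tU)=0,\qquad|h''|\le1,\qquad|h'''|\le1 .
\end{equation}

\begin{claim}\label{corr}
There are $\gamma'>0$, $M$ and $j_0$ such that every tile of level at least $j_0$ satisfies $E[UH]\ge\gamma'$ and $\|H\|_2\le C$.
\end{claim}
\begin{proof}
In this proof only the constants in $O_M$ depend on $M$. A sequence whose $s$th term is a function of $W_s$ has $\rho'(N)\le r$, so Theorem \ref{Ros} applies to it. In particular, $U^M=\sum_s\xi_s$ satisfies $\|U-U^M\|_2\le C\beta(M)$.

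Given $X$, the difference $\tU-U^M$ is a sum of $n$ independent centered terms. Each term is $O_M(n^{-1/2})$, and the total variance is $v=(p^{-1}-1)\sum_s\xi_s^2$. Expanding the $n$ characteristic functions gives
\[
E[e^{i\tU}\mid X]=e^{iU^M}e^{-v/2}+O_M(n^{-1/2}).
\]
Here $Ev\le C$, and $\Var v=O_M(1/n)$ by Theorem \ref{Ros}. The number $\kappa=e^{-Ev/2}$ is therefore at least some $\kappa_0>0$ which does not depend on $M$, and
\[
\big\|E[e^{i\tU}\mid X]-\kappa e^{iU}\big\|_2\le C\beta(M)+O_M(n^{-1/2}).
\]
Since $EU=0$ and $E[\tU\mid X]=U^M$, inequality \eqref{disc} gives
\begin{align*}
E[UH]&=E[U\cos(\tU+\psi)]+E[UU^M]\,E\sin(\tU+\psi)\\
&\ge\kappa_0\gamma-C\beta(M)-O_M(n^{-1/2}).
\end{align*}
Take $\gamma'=\kappa_0\gamma/2$, then choose $M$, and then choose $j_0$. Finally, $\|H\|_2\le2+\|\tU\|_2$ and $\|\tU\|_2^2=\|U^M\|_2^2+Ev\le C$.
\end{proof}

From now on $M$ is fixed. Define the random vector
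\[
Z=\sum_q\overline{u_q}\,H_q\,q\ \in\ \ell^2(B_L),
\]
and let $Z^{(j)}$ be the part of this sum coming from tiles of level $j$. Every coordinate of $Z$ is visible and centered.

\subsection{The Estimate for One Octave}\label{S44}
\begin{claim}\label{one}
For all $s\in\Z$ and $1\le l\le L$,
\[
\sum_{k'}E\big|D_sZ^{(j)}_{(l,k')}\big|^2\le CL^{d-1}\mu_j\,2^{-j}\,1_{\{|s-l|<2^j\}} .
\]
\end{claim}
\begin{proof}
Fix an $n$-cube and a transverse frequency $\lambda'$. Let $\Gamma=\{x:(x,\lambda')\in\Gamma_j\}$ and $\ell=\#\Gamma\le n$. Index the corresponding tiles by $x\in\Gamma$. They share the same bounded variables $V_s=p^{-1}\delta_sW_s^M$, $s\in\cJ$.

If $|\phi''|\le1$, Taylor's formula gives
\begin{equation}\label{taylor}
D_s\phi(\tU_x)=\frac{\phi'(\tU_x)}{2\sqrt n}\Big(u_xe^{-isx}V_s+\overline{u_x}\,e^{isx}\,\overline{V_s}\Big)+O(1/n)
\end{equation}
for $s\in\cJ$. The left side vanishes for $s\notin\cJ$.

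Let $c_x$ be nonrandom with $|c_x|\le T^2$, and put $F=\sum_xc_xh_x'(\tU_x)$. By \eqref{hprop}, $EF=0$. Applying \eqref{taylor} with $\phi=h_x'$,
\[
D_sF=\frac{V_s}{\sqrt n}\sum_xA_xe^{-isx}+\frac{\overline{V_s}}{\sqrt n}\sum_xA_x'e^{isx}+O(\ell/n),
\]
where $A_x$ and $A_x'$ are bounded random variables which do not depend on $s$. The characters $e^{isx}$, $x\in\Gamma$, are orthogonal on $\cJ$. Hence $\sum_s|D_sF|^2\le C(\ell+\ell^2/n)\le C\ell$, and Lemma \ref{Poin} gives
\begin{equation}\label{bessel}
E\Big|\sum_{x\in\Gamma}c_xh_x'(\tU_x)\Big|^2\le C\ell .
\end{equation}

For $l\in\cJ$, put $P_l^{\lambda'}=n^{-1/2}\sum_x\overline{u_x}\,e^{ilx}H_x$. Applying \eqref{taylor} with $\phi=h_x$, for $s\in\cJ$,
\begin{align*}
D_sP_l^{\lambda'}={}&\frac{V_s}{2n}\sum_x|u_x|^2e^{i(l-s)x}h_x'(\tU_x)\\
&+\frac{\overline{V_s}}{2n}\sum_x\overline{u_x}^{\,2}e^{i(l+s)x}h_x'(\tU_x)+O(\ell n^{-3/2}).
\end{align*}
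Both sums have the form in \eqref{bessel}. So
\[
E|D_sP_l^{\lambda'}|^2\le C(\ell/n^2+\ell^2/n^3)\le C\ell/n^2 .
\]

On the chosen cube,
\[
Z^{(j)}_{(l,k')}=w^j_{(l,k')-t}\;n^{-(d-1)/2}\sum_{\lambda'}e^{ik'\cdot\lambda'}P_l^{\lambda'} .
\]
The characters $e^{ik'\cdot\lambda'}$ are orthogonal on its cross-section, and $|w^j|\le1$. This cube thus contributes at most
\[
\sum_{\lambda'}E|D_sP_l^{\lambda'}|^2\le Cn^{-2}\,\#\Gamma_j=C\mu_jn^{d-2}
\]
to the sum in the claim. It contributes nothing unless $s,l\in\cJ$, which forces $|s-l|<n$. Exactly $(L/n)^{d-1}$ of the cubes meet the hyperplane $k_1=l$, and the claim follows.
\end{proof}

\subsection{Adding the Octaves}\label{S45}
Fix $l$. Apply Lemma \ref{Poin} to each coordinate of $Z$, and then Minkowski's inequality and Claim \ref{one}:
\begin{align*}
\sum_{k'}E|Z_{(l,k')}|^2&\le CL^{d-1}\sum_s\Big(\sum_j(\mu_j2^{-j})^{1/2}\,1_{\{|s-l|<2^j\}}\Big)^2\\
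&\le CL^{d-1}\sum_{j,j'}(\mu_j\mu_{j'})^{1/2}\,2^{-|j-j'|/2}\ \le\ CL^{d-1}\mu .
\end{align*}
Summing over $l$,
\begin{equation}\label{energy}
E\|Z\|^2\le CL^d\mu .
\end{equation}

\subsection{Proof of the Main Estimate and of Theorem \ref{T2}}\label{S46}
\begin{proof}[Conclusion of the proof of Lemma \ref{Main}]
For each $b$-cube $y\subset B_L$, let $e^y_k=b^{-d/2}e^{ik\cdot\lambda_0}1_y(k)$. Let $\Pi$ be the orthogonal projection onto the span of these $(L/b)^d$ orthonormal vectors.

On a $b$-cube, the window of a tile is constant, and $e^{ik\cdot(\lambda-\lambda_0)}$ stays within $\theta$ of its value at a corner. So $\|q-\Pi q\|\le\theta$ for every tile. By Claim \ref{corr} and Lemma \ref{UI},
\[
E\big[H_q\Rea(u_qX(\Pi q))\big]\ge\gamma'-C\theta\ge\gamma'/2
\]
once $\theta$ is small enough. Sum over the $L^d\mu$ tiles, and use the Cauchy--Schwarz inequality, Lemma \ref{UI} and \eqref{energy}:
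\[
\frac{\gamma'}2L^d\mu\le\Rea EX(\Pi Z)=\Rea E\sum_yX(e^y)\overline{\langle Z,e^y\rangle}\le C(L/b)^{d/2}(L^d\mu)^{1/2}.
\]
Hence $\mu\le Cb^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $\eta'=2^{-1-d/2}\eta$, and let $\theta$ be given by Lemma \ref{Main} for $\eta'$. Let $K$ be a large integer with $d\pi2^{-K}\le\theta$.

Suppose that $R\in\cR_\eta(X)$ has level $j\ge K$ and carries $(n,\lambda)$ with $\Delta(Y_n^\lambda)\ge\eta$. Round $n$ up to $\tilde n=a2^{j-K}$, where $a\in\{1,\dots,2^K\}$. Let $\tilde R\subset R$ be the cell of level $j+K$ containing $\lambda$. For $\tilde\lambda\in\tilde R$,
\[
\|q^{n,\lambda}-q^{\tilde n,\tilde\lambda}\|\le\big(2-2(n/\tilde n)^{d/2}\big)^{1/2}+d\pi2^{-K},\qquad n/\tilde n\ge1-2^{1-K}.
\]
By Lemma \ref{UI}, one can fix $K$ so large that this forces $\Delta(Y_{\tilde n}^{\tilde\lambda})\ge\eta/2$. The window $w=1_{B_{\tilde n}}$ of level $j$ then has $\Delta(Y(w,\tilde\lambda))\ge\eta'$ throughout $\tilde R$.

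Let $Q$ be a cell of level $j_Q\ge K$. For each $a$, apply Lemma \ref{Main} with $b=2^{j_Q-K}$, $\Omega=Q$ and $\lambda_0\in Q$. Take $w^j$ to be the indicator of $B_{a2^{j-K}}$ for $j\ge j_Q$, and zero for smaller $j$. Cells of the same level are disjoint, so
\[
\sum_{R\in\cR_\eta(X),\,R\subset Q}|R|=2^{Kd}\sum_{R\in\cR_\eta(X),\,R\subset Q}|\tilde R|\le2^{Kd}\,2^K\,Cb^{-d}=C'|Q| .
\]
If $Q$ has level less than $K$, divide it into cells of level $K$. The levels below $K$ add at most $K|Q|$.
\end{proof}

\section{The Connection to Periodograms}
The last section deduces the results on moving and on fixed frequencies.

\begin{proof}[Proof of Theorem \ref{T3}\textup{(i)}]
Fix $c\in\C^m$ with $\sum_a|c_a|\le1$. For $n$ in the $j$th octave, define the window
\[
w^{(n)}_k=1_{B_n}(k)\sum_ac_ae^{ik\cdot\tau^{(a,n)}} .
\]
Then $\sum_a\overline{c_a}\,Y_n^{\lambda(a,n)}=(2^j/n)^{d/2}\,Y(w^{(n)},\lambda)$.

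Let $\eta>0$ and $j\ge K$. Round $n$ up to a multiple of $2^{j-K}$, and move each $\tau^{(a,n)}$ to the corner of its cell of level $j+K$. For $K=K(\eta)$ large, this changes $w^{(n)}$ by at most $\eta2^{jd/2}$ in $\ell^2$. The $j$th octave produces at most $2^K(2^{Kd}\cN_j)^m$ rounded windows, a number which is bounded in $j$.

Arrange the rounded windows into finitely many sequences indexed by $j$, padding with zeros. Apply Lemma \ref{Main} with $b=1$ to each sequence. The Borel--Cantelli lemma and Lemma \ref{UI} give
\[
\limsup_n\Delta(Y(w^{(n)},\lambda))\le C\eta\quad\text{for almost every }\lambda,
\]
where $C$ does not depend on $\eta$.

Let $\eta\to0$ along a sequence, and let $c$ run through a countable dense set. For almost every $\lambda$, every $W_2$ limit point of $(Y_n^{\lambda(a,n)})_a$ has normal linear combinations, and so is normal. By relative compactness, the first assertion follows.

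For the second assertion it remains to find the covariances. Write $Y_a=X(q_a)$ with $q_a=q^{n,\lambda(a,n)}$. The function $|\hat q_a|^2$ is a Fej\'er kernel concentrating at $\lambda$. By continuity of $f$ and the Cauchy--Schwarz inequality,
\[
EY_a\overline{Y_{a'}}=\int f\,\overline{\hat q_a}\,\hat q_{a'}=f(\lambda)\langle q_{a'},q_a\rangle+o(1).
\]
The separation condition makes the right side tend to $f(\lambda)1_{\{a=a'\}}$.

For $EY_aY_{a'}$, use the translation argument of \cite{Ni}. Shifting $B_n$ by $(1,0,\dots,0)$ multiplies this expectation by a factor tending to $e^{-2i\lambda_1}$. By Lemma \ref{UI}, the shift changes it by only $O(n^{-1/2})$. So $EY_aY_{a'}\to0$ whenever $e^{2i\lambda_1}\ne1$. This identifies the normal limit, and the statement about periodograms follows by continuous mapping.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}\textup{(ii)}]
Identify the cells of level $j$ with the group $(\Z/2^{j+1}\Z)^d$, and let $A$ be the set of the $\cN_j$ cells met by the offsets. The usual random covering argument produces a small set $D$ which meets every translate of $A$. Namely, select each element independently with probability $\cN_j^{-1/2}$, and then add one point from each translate that was missed. The expected density is at most
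\[
\cN_j^{-1/2}+\exp(-\cN_j^{1/2})\le2\cN_j^{-1/2},
\]
so some $D$ has at most this density.

Let $\cR^j$ be the family of cells $D+\{0,1\}^d$. Its total measure is at most $2^{d+1}\cN_j^{-1/2}$. If $\lambda$ lies in the cell $g$ and $\tau$ in the cell $g'$, then $\lambda+\tau$ lies in one of the cells $g+g'+\{0,1\}^d$. So for every $\lambda$, some pair $(n,\lambda(a,n))$ is carried by a cell of $\cR^j$.

Since $\cN_j$ is unbounded, one can choose $j(1)<j(2)<\cdots$ so that $\cR^{j(l+1)}$ has total measure at most $2^{-l}2^{-(j(l)+1)d}$. The union of these families is $2$-Carleson. Indeed, given a cell $Q$, let $l$ be the least index for which $j(l)$ is at least the level of $Q$. The earlier families contribute nothing, $\cR^{j(l)}$ contributes at most $|Q|$, and the later ones together contribute at most $|Q|$.

Apply Theorem \ref{T1} to the union. For each $\lambda$ there is an $a$ such that $(n,\lambda(a,n))$ is carried by a cell of the union for infinitely many $n$. Hence $\Delta(Y_n^{\lambda(a,n)})\not\to0$. All moments are bounded and the field is white, so an exponential limit of $I_n^{\lambda(a,n)}$ would have mean $1$ and variance $1$. This contradicts \eqref{excess}.
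\end{proof}

For a fixed frequency, the possible exceptional sets can also be described. For real sequences ($d=1$), the ``only if'' half below is already contained in \cite{PW}.

\begin{corollary}
Let $A\subset\T^d$. There is an admissible field with $\Delta(Y_n^\lambda)\not\to0$ for every $\lambda\in A$ if and only if $A$ is Lebesgue null. In that case, for any $0<\eps<1$, the field may be chosen white with $\rho^*(1)\le\eps$, and such that $I_n^\lambda$ has no exponential limit law at any point of $A$.
\end{corollary}
\begin{proof}
By Theorem \ref{T2}, $\sum_{R\in\cR_\eta(X)}|R|<\infty$ for every $\eta>0$. The Borel--Cantelli lemma gives necessity.

Conversely, let $A$ be null, and start with the cells of level $0$. Inside each chosen cell $R$, choose disjoint cells which cover $A\cap R$ and have total measure at most $|R|/2$. Repeat this indefinitely. The chosen cells form a $2$-Carleson family, and each point of $A$ lies in infinitely many of them. Apply Theorem \ref{T1} as in the preceding proof.
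\end{proof}

\end{document}
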